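# Optimal Reinsurance Under Arbitrary Distortion Risk Measures and Convex Premium Principles

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper minimizes a distortion risk measure of an insurer's total payment over the treaties whose retained loss is increasing and left-continuous. Zheng, Cui and Yang solved this problem for the expected value premium and piecewise concave or convex distortion functions. Here the insurer's distortion function is arbitrary. When the premium is an expected convex cost with marginal cost bounded below, the minimal risk is found explicitly and, if it is finite, all optimal treaties are described. Continuous convex premiums on $L^p$ and Wang's premium are reduced to explicitly solved problems by one outer optimization. For Wang's premium with a continuous concave distortion function and a finite price for full cover, a layer-by-layer formula with no outer optimization overestimates the minimal risk by a factor of at most $3/2$. The factor is sharp, and a necessary and sufficient condition for the formula to be exact is obtained.

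**Keywords** Convex premium principle, distortion risk measure, inf-convolution, optimal reinsurance strategy, Wang's premium principle.

## 1 Introduction

Let a random variable $X\ge0$ with $E[X]<\infty$ describe the loss of an insurer, and write $S(t)=P(X>t)$, $S(\infty)=0$. A treaty $f$ transfers $f(X)\in[0,X]$ to a reinsurer, leaves $I_f(X)=X-f(X)$ with the insurer, and costs a premium $\mu(f(X))$. In total the insurer pays $T_f(X)=I_f(X)+\mu(f(X))$.

Risk is measured by
$$\rho_g[Y]=\int_0^\infty g(P(Y>t))\,dt,\qquad Y\ge0, \tag{1}$$
where $g:[0,1]\to[0,1]$ is increasing, $g(0)=0$ and $g(1)=1$. Throughout, "increasing" and "decreasing" are meant in the weak sense. Value-at-risk (VaR) and tail value-at-risk (TVaR) are the best-known examples.

Two families of treaties with $0\le f(x)\le x$ are commonly studied:
$$\mathcal H=\{f:\ f\text{ and }I_f\text{ are increasing}\},\qquad \mathcal L=\{f:\ I_f\text{ is increasing and left-continuous}\}.$$
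We work in the larger family $\mathcal L$. Since $\rho_g$ is translation invariant, minimizing $\rho_g[T_f(X)]$ is the problem
$$V=\inf_{f\in\mathcal L}J(f),\qquad J(f)=\rho_g[I_f(X)]+\mu(f(X)). \tag{2}$$
Zheng, Cui and Yang [1, Theorem 2.8] solved (2) under two restrictions. The premium is $(1+\beta)E[f(X)]$, and $g$ is left-continuous and concave or convex on each of finitely many intervals (their Assumption A).

In $\mathcal H$, the problem with a distortion premium was solved in [2–4]. Convex and moment-based premiums were treated in [5, 6], to our knowledge also within $\mathcal H$. Outside $\mathcal H$, VaR was studied in [7], rank-dependent utility with an expected value premium in [8], and randomized treaties in [9, 10]. A difficulty in $\mathcal L$ is that $f(X)$ need not be comonotonic with $X$, so a distortion premium is no longer additive over layers.

When $\mu=\rho_h$, problem (2) is closely related to the inf-convolution of $\rho_g$ and $\rho_h$. Its natural candidate is $\rho_{g\square h}$, where
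$$(g\square h)(p)=\inf_{0\le r\le p}\{g(r)+h(p-r)\}.$$
For shares of either sign, formulas of this type are known for quantile-based risk measures [11] and for distortions that vanish initially and are concave afterwards [12]. For non-negative shares, Ghossoub, Ren and Wang [13] compared the inf-convolution with $\rho_{g\square h}$ under a monotonicity assumption on the minimizers, and found explicit optima for piecewise linear distortions and Bernoulli-type losses. In [14] they solved the case where one party uses VaR.

This paper removes Assumption A and replaces the expected value premium by convex premiums. The results are as follows.

1) Theorem 2.4 solves (2) explicitly for every $g$ when the premium is an expected convex cost with marginal cost bounded below. It contains the theorem of [1].

2) Theorem 2.7 gives exact formulas, with one outer optimization, for lower envelopes of such premiums and for continuous convex premiums on $L^p$.

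3) Theorem 2.9 treats $\mu=\rho_h$, with $h$ continuous and concave and $\rho_h[X]<\infty$. Optimizing each layer separately gives an explicit number $W$, and we prove the sharp bounds $\frac23W\le V\le W$. We also determine exactly when $V=W$. We know of no earlier bound or criterion of this kind for arbitrary $g$.

Several tools are borrowed. Minimizing threshold by threshold is familiar from isotonic regression [15], and the monotonicity of the minimizers follows an argument of Topkis [16]. Writing a risk functional as a minimum of expectations follows [17], and duality was applied to reinsurance in [18]. Lemma 3.2 adapts the idea of the one-dimensional coarea formula.

Section 2 states the results and Section 3 proves them. Section 4 concludes, and the appendix contains the proofs of two standard lemmas.

## 2 The Main Results

### 2.1 Preparation Work

Let $\Sigma$ be the set of Lebesgue measurable maps $\sigma$ on $(0,\infty)$ with $t\le\sigma(t)\le\infty$. For $\sigma\in\Sigma$ define
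$$f_\sigma(x)=\int_0^\infty \mathbf 1_{\{t<x\le\sigma(t)\}}\,dt,\qquad\text{so that}\qquad I_{f_\sigma}(x)=\int_0^\infty\mathbf 1_{\{\sigma(t)<x\}}\,dt. \tag{3}$$
Thus the reinsurer pays the layer at height $t$ provided that the loss does not exceed $\sigma(t)$.

For $f\in\mathcal L$ put $\sigma_f(t)=\inf\{x:I_f(x)>t\}$, with $\inf\emptyset=\infty$. As in [1], let $\nu_f$ be the measure on $[0,\infty)$ with $\nu_f([0,x))=I_f(x)$.

**Proposition 2.1** *If $f\in\mathcal L$, then $\sigma_f\in\Sigma$ and $f=f_{\sigma_f}$. If $\sigma\in\Sigma$, then $f_\sigma\in\mathcal L$ and*
$$\rho_g[I_{f_\sigma}(X)]=\int_0^\infty g(S(\sigma(t)))\,dt=\int_{[0,\infty)}g(S(s))\,\nu_{f_\sigma}(ds). \tag{4}$$

*Proof* Let $f\in\mathcal L$. From $I_f(x)\le x$ we get $\sigma_f(t)\ge t$. Monotonicity and left-continuity give
$$I_f(x)>t\iff x>\sigma_f(t), \tag{5}$$
and hence $f=f_{\sigma_f}$.

Now let $\sigma\in\Sigma$. By (3) and monotone convergence, $f_\sigma\in\mathcal L$. Also by (3), the image of Lebesgue measure under $\sigma$, restricted to $[0,\infty)$, is $\nu_{f_\sigma}$. Since $g(S(\infty))=0$, the second equality in (4) follows. So the middle integral depends on $\sigma$ only through $f=f_\sigma$, and we may evaluate it at $\sigma_f$. By (5), it then equals $\rho_g[I_f(X)]$. ∎

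**Lemma 2.2** *Let $c(t,s)\in(-\infty,\infty]$ be Borel on $\{0<t<\infty,\ t\le s\le\infty\}$, and suppose that $C(t)=\inf_s c(t,s)$ is finite for every $t$. Then $C$ is Lebesgue measurable. For each $\varepsilon>0$ there is $\sigma\in\Sigma$ such that $c(t,\sigma(t))\le C(t)+\varepsilon e^{-t}$ for all $t$, and $c(t,\sigma(t))=C(t)$ wherever the infimum is attained.*

We next define the premiums. A *marginal price* is a Borel function $\psi:[0,\infty)\times(0,\infty)\to(-\infty,\infty]$ such that

- $\psi(x,u)$ is increasing in $u$;
- $\psi(x,u)\ge-\eta(x)$ for some Borel $\eta:[0,\infty)\to[0,\infty)$ with $E[X\eta(X)]<\infty$.

It is *state-free* if it does not depend on $x$ and is bounded below. The associated expected convex cost is
$$\mu_\psi(Y)=E\Big[\int_0^Y\psi(X,u)\,du\Big],\qquad 0\le Y\le X. \tag{6}$$
The expected value principle corresponds to $\psi\equiv1+\beta$. Infinite values of $\psi$ can model a limit on the reinsurer's payment.

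Wang's premium $\rho_h$ is defined by (1) with $h$ in place of $g$, under the following assumption. The value $h(1)$ may include a loading.

**Assumption W** The function $h:[0,1]\to[0,\infty)$ is increasing, concave and continuous, $h(0)=0$, and $\rho_h[X]<\infty$.

Let $h'$ be the right derivative on $[0,1)$ and the left derivative at $1$. Put $h^*(\lambda)=\max_{0\le p\le1}\{h(p)-\lambda p\}$ for $0\le\lambda<\infty$, and $h^*(\infty)=0$. We use the convention $\infty\cdot0=0$.

**Lemma 2.3** *Let Assumption W hold and let $0\le Y\le X$.*

1) *We have $\rho_h[Y]=\min_\psi\{\int_0^\infty h^*(\psi(u))\,du+\mu_\psi(Y)\}$, where $\psi$ ranges over the increasing functions from $(0,\infty)$ to $[0,\infty]$. The minimum is attained at $\psi(u)=h'(P(Y>u))$.*

2) *On an extension of the probability space there is $Z\ge0$ with $E[ZY]=\rho_h[Y]$ and $E[Z\mathbf 1_A]\le h(P(A))$ for every event $A$.*

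Both lemmas are proved in the appendix.

### 2.2 The Solution Under an Expected Convex Cost

For a marginal price $\psi$, $t>0$ and $t\le s\le\infty$, define
$$c_\psi(t,s)=g(S(s))+E\big[\psi(X,X-t)\mathbf 1_{\{t<X\le s\}}\big],$$
$$C_\psi(t)=\inf_{t\le s\le\infty}c_\psi(t,s),\qquad V_\psi=\int_0^\infty C_\psi(t)\,dt. \tag{7}$$
We have $-E[\eta(X)\mathbf 1_{\{X>t\}}]\le C_\psi(t)\le c_\psi(t,t)\le1$, and the lower bound is finite and integrable over $t>0$. Hence Lemma 2.2 applies and $V_\psi\in(-\infty,\infty]$.

**Theorem 2.4** *Let $g$ be any distortion function and let $\mu=\mu_\psi$ for a marginal price $\psi$.*

1) *The value of problem (2) is $V=V_\psi$.*

2) *Suppose that $V_\psi<\infty$. A treaty $f\in\mathcal L$ is optimal if and only if $\sigma_f(t)$ minimizes $c_\psi(t,\cdot)$ for almost every $t$. An optimal treaty exists if and only if the infimum in (7) is attained for almost every $t$. In that case $f_\sigma$ is optimal for every $\sigma\in\Sigma$ that selects minimizers almost everywhere.*

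3) *If $g$ is left-continuous and $X$ has no atom in $(0,\infty)$, then $c_\psi(t,\cdot)$ has a least minimizer $\sigma^*(t)$, which is increasing in $t$. An optimal treaty is*
$$f^*(x)=x-\sup\{t>0:\sigma^*(t)<x\},\qquad \sup\emptyset=0.$$

4) *If $\psi$ is state-free and $X$ has no atom in $(0,\infty)$, then $V_\psi$ is also the infimum of $\rho_g[X-Y]+\mu_\psi(Y)$ over all random variables $0\le Y\le X$.*

**Remark 2.5** Take $\psi\equiv1+\beta$ and $B_X(s)=(1+\beta)S(s)-g(S(s))$. Then $c_\psi(t,s)=(1+\beta)S(t)-B_X(s)$, so
$$V=(1+\beta)E[X]-\int_0^\infty\sup_{t\le s\le\infty}B_X(s)\,dt.$$
A solution exists exactly when the supremum is attained for almost every $t$.

Under Assumption A, and in the notation of [1], the supremum equals $\overline B_X(m_i)$ on $(m_{i-1}^*,m_i)$, equals $B_X(t)$ on $(m_i,m_i^*)$, and vanishes beyond the last $m_i^*$. This recovers the infimum in [1, Theorem 2.8]. The linear case is the easy one, and our main concern is with nonlinear premiums.

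**Example 2.6** (a) (VaR) Let $g(p)=\mathbf 1_{\{p>\alpha\}}$ and $v=\mathrm{VaR}_\alpha(X)>0$, and let $\psi\ge0$ be state-free. For $t\ge v$, the point $s=t$ is a minimizer. For $t<v$, one compares $s=t$, which costs $1$, with $s=v$, which costs
$$e(t)=E[\psi(X-t)\mathbf 1_{\{t<X\le v\}}].$$
The function $e$ is decreasing. So the truncated stop-loss treaty $(x-d)_+\mathbf 1_{\{x\le v\}}$, with $d=\inf\{t\in(0,v]:e(t)\le1\}$, is optimal.

(b) Let $X$ be uniform on $(0,1)$, $g(p)=p^2$ and $\mu(Y)=E[Y+Y^2]$. For $t\le s\le1$ we have $c_\psi(t,s)=(1-s)^2+(s-t)+(s-t)^2$. Hence $\sigma^*(t)=\max\{t,(1+2t)/4\}$, and
$$f^*(x)=\min\{x,(\tfrac12-x)_+\},\qquad V=\tfrac5{16}<\tfrac13=\rho_g[X].$$
Here the cover is withdrawn gradually. In the treaties of [1] it is withdrawn only by jumps.

### 2.3 The Solution Under General Convex Premium Principles

**Theorem 2.7** *Let $g$ be any distortion function and let $\mu$ be real-valued.*

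1) *Let $\Psi$ be a family of pairs $(a,\psi)$, with $a\in\mathbb R$ and $\psi$ a state-free marginal price. Suppose that*
$$\mu(Y)=\inf_{(a,\psi)\in\Psi}\{a+\mu_\psi(Y)\},\qquad 0\le Y\le X. \tag{8}$$
*Then $V=\inf_\Psi\{a+V_\psi\}$. If $X$ has no atom in $(0,\infty)$, this is also the infimum of $\rho_g[X-Y]+\mu(Y)$ over all $0\le Y\le X$.*

*If $V$ is finite and the infimum in (8) is always attained, then $f\in\mathcal L$ is optimal if and only if, for some $(a,\psi)\in\Psi$ with $a+V_\psi=V$, the point $\sigma_f(t)$ minimizes $c_\psi(t,\cdot)$ for almost every $t$.*

2) *Let $1\le p<\infty$, $1/p+1/q=1$ and $X\in L^p$, and let $\mu$ be convex and continuous on $L^p$. For $Z\in L^q$ put $\mu^*(Z)=\sup_{Y\in L^p}\{E[ZY]-\mu(Y)\}$ and $\psi_Z(x,u)=E[Z\mid X=x]$. Then*
$$V=\max_{Z\in L^q}\{V_{\psi_Z}-\mu^*(Z)\}.$$
*Given a maximizer $Z$, a treaty $f\in\mathcal L$ is optimal if and only if $Z$ is a subgradient of $\mu$ at $f(X)$ and $\sigma_f(t)$ minimizes $c_{\psi_Z}(t,\cdot)$ for almost every $t$.*

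3) *Suppose that $g$ is left-continuous and $X$ has no atom in $(0,\infty)$. If $\mu$ is as in 2), or $\mu=\rho_h$ under Assumption W, then an optimal treaty exists.*

**Example 2.8** The following principles have the form (8) whenever the premium of $X$ is finite. Here $m\in\mathbb R$ and $v>0$ are free parameters, and $\beta,\gamma>0$ are fixed.

| Premium | $\psi(u)$ | $a$ |
|---|---|---|
| $E[Y]+\beta\,\mathrm{Var}(Y)$ | $1+2\beta(u-m)$ | $\beta m^2$ |
| $E[Y]+\beta\sqrt{\mathrm{Var}(Y)}$ | $1+\beta(u-m)/v$ | $\beta(v^2+m^2)/(2v)$ |
| $\gamma^{-1}\log E[e^{\gamma Y}]$ | $e^{\gamma(u-m)}$ | $m+(e^{-\gamma m}-1)/\gamma$ |

For Wang's premium, Lemma 2.3 gives
$$V=\inf_{\psi\ge0\text{ increasing}}\int_0^\infty\{h^*(\psi(t))+C_\psi(t)\}\,dt. \tag{9}$$
If $h$ is piecewise linear with $n$ kinks, it suffices to take step functions whose values are the slopes of $h$. Then (9) is a minimization over $n$ jump locations.

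### 2.4 A Closed Form Under Wang's Premium Principle

In [1] each layer can be optimized on its own, and no outer optimization is needed. For Wang's premium, the corresponding quantities are
$$k(t,s)=g(S(s))+h(S(t)-S(s)),\qquad K(t)=\inf_{t\le s\le\infty}k(t,s),\qquad W=\int_0^\infty K(t)\,dt, \tag{10}$$
where $t\ge0$. Note that $W\le\rho_h[X]<\infty$.

By a *chain* we mean finitely many points
$$0\le a_1<b_1\le a_2<b_2\le\cdots\le a_n<b_n\le\infty.$$
Its *cost* is
$$\Gamma=\sum_{j=1}^n g(S(b_j))+h\Big(\sum_{j=1}^n[S(a_j)-S(b_j)]\Big). \tag{11}$$

**Theorem 2.9** *Let $g$ be any distortion function and let $\mu=\rho_h$ under Assumption W.*

1) *We have*
$$\tfrac23W\le V\le W. \tag{12}$$
*If $\sigma\in\Sigma$ selects minimizers of $k(t,\cdot)$ almost everywhere, then $J(f_\sigma)\le W\le\frac32V$. Neither the constant $2/3$ in (12) nor the constant in $J(f_\sigma)\le\frac32V$ can be improved.*

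2) *The equality $V=W$ holds if and only if*
$$\sum_{j=1}^nK(a_j)\le\Gamma\qquad\text{for every chain.} \tag{13}$$

3) *Fix $h$ with $h(1)\ge1$. Then $V=W$ for every $g$ and every $X$ with $\rho_h[X]<\infty$ if and only if there is $\lambda\ge1$ with*
$$\min\{h(p),1\}=\min\{\lambda p,1\},\qquad 0\le p\le1. \tag{14}$$

The gap in (12) is a diversification effect. Covers that pay on disjoint ranges of the loss can cost less together than separately, and this can remove up to one third of $W$.

Condition (14) holds for the expected value premium and for $(1+\beta)\mathrm{TVaR}$ with $\beta\ge0$. It fails for every strictly concave $h$. Part 3) thus identifies the Wang premiums with $h(1)\ge1$ for which the layer-by-layer solution of [1] is always valid.

If $X$ has no atom in $(0,\infty)$, then $S$ maps $[t,\infty]$ onto $[0,S(t)]$, so $K(t)=(g\square h)(S(t))$ for $t>0$. Together with Theorem 2.7 1) and Lemma 2.3, this gives the following result on the problem of [13].

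**Corollary 2.10** *Let $g$ be any distortion function, let Assumption W hold, and let $X$ have no atom in $(0,\infty)$. Then*
$$\tfrac23\,\rho_{g\square h}[X]\le\inf_{0\le Y\le X}\{\rho_g[X-Y]+\rho_h[Y]\}\le\rho_{g\square h}[X].$$
*Equality holds on the right if and only if (13) holds.*

The next example proves the sharpness in Theorem 2.9 for any prescribed loading $h(1)=1+\beta\ge1$. It also shows that $2/3$ is sharp in Corollary 2.10.

**Example 2.11** Fix $\beta\ge0$ and $0<\varepsilon<1/2$. Let $X$ be uniform on each of the intervals $(1-\varepsilon,1)$, $(1,1+\varepsilon)$ and $(2,2+\varepsilon)$, with masses $\varepsilon$, $1-2\varepsilon$ and $\varepsilon$. Take
$$g(p)=\tfrac12\mathbf 1_{\{p>0\}}+\tfrac12\mathbf 1_{\{p>1-\varepsilon\}},\qquad h(p)=(\tfrac12+\beta)p+\tfrac12\min\{p/\varepsilon,1\}.$$

For $0<t<1-\varepsilon$ we have $S(t)=1$ and $k(t,t)=1$. According as $S(s)>1-\varepsilon$, $0<S(s)\le1-\varepsilon$ or $S(s)=0$, the value $k(t,s)$ is at least $1$, $\frac12+h(\varepsilon)$ or $h(1)$. Hence $K(t)=1$.

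For $1<t<2$ we have $\varepsilon\le S(t)\le1-\varepsilon$ and $k(t,t)=\frac12$. If $S(s)>0$, then $k(t,s)\ge\frac12$. If $S(s)=0$, then $k(t,s)\ge h(\varepsilon)\ge\frac12$. Hence $K(t)=\frac12$.

For every $t$, the function $k(t,\cdot)$ is lower semicontinuous on $[t,\infty]$, so it has a minimizer. By Lemma 2.2 there is a selection $\sigma$ of minimizers, and we may take $\sigma(t)=t$ on the two ranges above. By (4),
$$W\ge J(f_\sigma)\ge\tfrac32-\varepsilon.$$

Now take $I_f(x)=\min\{x,1+\varepsilon\}\mathbf 1_{\{x>1\}}$. Then $I_f(X)\le1+\varepsilon$ and $P(I_f(X)>0)=1-\varepsilon$. Also $f(X)\le1$ and $P(f(X)>0)=2\varepsilon$. Therefore
$$V\le\tfrac12(1+\varepsilon)+h(2\varepsilon)=1+(\tfrac32+2\beta)\varepsilon.$$
In view of (12), both $W/V$ and $J(f_\sigma)/V$ tend to $3/2$ as $\varepsilon\to0$.

## 3 Proofs

We begin with two lemmas. The first slices a treaty along the layers of the original loss, and the second along the levels of the ceded loss.

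**Lemma 3.1** *Let $\mu=\mu_\psi$. For every $\sigma\in\Sigma$,*
$$J(f_\sigma)\le\int_0^\infty c_\psi(t,\sigma(t))\,dt,$$
*with equality when $\sigma=\sigma_f$ for some $f\in\mathcal L$.*

*Proof* Fix $x$. The set $D_x=\{x-t:\ 0<t<x\le\sigma(t)\}$ lies in $(0,x)$ and has measure $f_\sigma(x)$. Since $\psi(x,\cdot)$ is increasing,
$$\int_0^{f_\sigma(x)}\psi(x,u)\,du\le\int_{D_x}\psi(x,u)\,du=\int_0^\infty\psi(x,x-t)\mathbf 1_{\{t<x\le\sigma(t)\}}\,dt.$$
If $\sigma=\sigma_f$, then (5) shows that $D_x$ is an interval with endpoints $0$ and $f(x)$, so equality holds.

Put $x=X$, take expectations and add (4). The order of integration may be exchanged, because the negative part of the integrand is at most $\eta(X)\mathbf 1_{\{t<X\}}$, which is integrable. ∎

**Lemma 3.2** *Let $\mu=\rho_h$ under Assumption W. Let $w\ge0$ be measurable on $[0,\infty)$, and suppose that $\sum_j w(a_j)\le\Gamma$ for every chain. Then $\int_0^\infty w(t)\,dt\le V$.*

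*Proof* First let $f\in\mathcal L$ be such that $I_f$ takes finitely many values. Then $I_f=r_i$ on $(x_i,x_{i+1}]$ for $i=0,\dots,m$, where
$$0=x_0<x_1<\cdots<x_{m+1}=\infty,\qquad 0=r_0<r_1<\cdots<r_m,\qquad r_i\le x_i.$$
Intervals ending at $\infty$ are understood to be open there.

Fix $y>0$ and let $A_y=\{x:f(x)>y\}$. The part of $A_y$ in $(x_i,x_{i+1}]$ is $(\max\{x_i,r_i+y\},x_{i+1}]$ if $r_i+y<x_{i+1}$, and is empty otherwise. If this part starts at $x_i$, then $i\ge1$ and $r_{i-1}+y<x_i$, so it is joined to the preceding part.

Consequently the connected components $(a_j(y),b_j(y)]$ of $A_y$ form a chain, and

- their left endpoints are the points $r_i+y$ with $x_i-r_i<y<x_{i+1}-r_i$;
- their finite right endpoints are the points $x_i$, $i\ge1$, with $x_i-r_i<y<x_i-r_{i-1}$.

Since $x_i-r_i\ge0$, integration over $y>0$ gives
$$\int_0^\infty\sum_jw(a_j(y))\,dy=\sum_{i=0}^m\int_{x_i}^{x_{i+1}}w(t)\,dt=\int_0^\infty w(t)\,dt,$$
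$$\int_0^\infty\sum_jg(S(b_j(y)))\,dy=\sum_{i=1}^m(r_i-r_{i-1})\,g(S(x_i))=\rho_g[I_f(X)],$$
$$\int_0^\infty h\Big(\sum_j[S(a_j(y))-S(b_j(y))]\Big)dy=\int_0^\infty h(P(f(X)>y))\,dy=\rho_h[f(X)].$$
Applying the hypothesis to each of these chains and integrating, we obtain $\int_0^\infty w(t)\,dt\le J(f)$.

For general $f\in\mathcal L$, define $f_n\in\mathcal L$ by
$$I_{f_n}(x)=2^{-n}\sum_{i=1}^{n2^n}\mathbf 1_{\{I_f(x)>i2^{-n}\}}.$$
Then $I_{f_n}\le I_f$ and $f_n\to f$ pointwise. So $P(f_n(X)>y)\to P(f(X)>y)$ for all but countably many $y$. Since $h$ is continuous, dominated convergence with the bound $h(S(y))$ gives $\rho_h[f_n(X)]\to\rho_h[f(X)]$. Hence
$$\int_0^\infty w(t)\,dt\le\limsup_nJ(f_n)\le J(f).$$
The lemma follows on taking the infimum over $f$. ∎

**Proof of Theorem 2.4** 1) By Proposition 2.1 and Lemma 3.1, every $f\in\mathcal L$ satisfies
$$J(f)=\int_0^\infty c_\psi(t,\sigma_f(t))\,dt\ge V_\psi. \tag{15}$$
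For the selection $\sigma$ of Lemma 2.2, Lemma 3.1 gives $J(f_\sigma)\le V_\psi+\varepsilon$. Thus $V=V_\psi$.

2) When $V_\psi$ is finite, equality holds in (15) exactly when $c_\psi(t,\sigma_f(t))=C_\psi(t)$ almost everywhere. This proves the characterization and the necessity of attainment. Conversely, if the infimum is attained almost everywhere, Lemma 2.2 provides a selection of minimizers. Any such selection satisfies $J(f_\sigma)\le V_\psi$ by Lemma 3.1.

3) The function $g\circ S$ is decreasing and right-continuous, hence lower semicontinuous on $[t,\infty]$. Split the expectation in $c_\psi(t,s)$ according to the positive and negative parts of $\psi$. As $X$ has no atom in $(0,\infty)$, the first part is increasing and left-continuous in $s$, and the second is finite and continuous. So $c_\psi(t,\cdot)$ is lower semicontinuous on the compact set $[t,\infty]$ and has a least minimizer.

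Suppose that $t<t'$ and $s'=\sigma^*(t')<s=\sigma^*(t)$. Since $c_\psi(t,s)\le1$, all terms below are finite, and
$$c_\psi(t,s)-c_\psi(t,s')=g(S(s))-g(S(s'))+E[\psi(X,X-t)\mathbf 1_{\{s'<X\le s\}}]\ge c_\psi(t',s)-c_\psi(t',s')\ge0.$$
Then $s'$ is a minimizer at $t$ that is smaller than $s$, a contradiction. So $\sigma^*$ is increasing, and (3) gives $f_{\sigma^*}=f^*$. This treaty is optimal by Lemma 3.1.

4) Let $0\le Y\le X$ and $R=X-Y$. Then
$$\rho_g[R]+\mu_\psi(Y)=\int_0^\infty\big\{g(P(R>t))+E[\psi(X-t)\mathbf 1_{\{R\le t<X\}}]\big\}\,dt.$$
Fix $t>0$. Since $P(R>t)\le S(t)$ and $S$ is continuous on $[t,\infty]$, there is $s\in[t,\infty]$ with $S(s)=P(R>t)$.

The events $A=\{R\le t<X\}$ and $B=\{t<X\le s\}$ have the same probability. Moreover, $X>s$ on $A\setminus B$ and $X\le s$ on $B\setminus A$. As $\psi$ is increasing, $E[\psi(X-t)\mathbf 1_A]\ge E[\psi(X-t)\mathbf 1_B]$. So the integrand is at least $c_\psi(t,s)\ge C_\psi(t)$. The reverse inequality between the infima follows from 1). ∎

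**Proof of Theorem 2.7** 1) Exchange the infimum over treaties with the infimum over $\Psi$, and apply parts 1) and 4) of Theorem 2.4. This gives the two value formulas.

If $f$ is optimal and $(a,\psi)$ attains (8) at $f(X)$, then
$$V=a+\rho_g[I_f(X)]+\mu_\psi(f(X))\ge a+V_\psi\ge V.$$
Equality holds throughout, and Theorem 2.4 2) gives the stated condition. Conversely, that condition and (15) give $J(f)\le a+V_\psi=V$.

2) By Hölder's inequality, $\psi_Z$ is a marginal price. It satisfies $\mu_{\psi_Z}(f(X))=E[Zf(X)]$.

Define $F(Y)=\rho_g[X-Y]$ if $Y=f(X)$ almost surely for some $f\in\mathcal L$, and $F(Y)=\infty$ otherwise. The family $\mathcal L$ is convex and $f\mapsto\nu_f$ is affine, so $F$ is convex by (4). Also $F(X)=0$.

We use the Fenchel–Rockafellar theorem [19, Theorem 1.12]. It states that if $F$ and $\mu$ are convex on $L^p$, and $\mu$ is finite and continuous at a point where $F$ is finite, then
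$$\inf_Y\{F(Y)+\mu(Y)\}=\max_{Z\in L^q}\Big\{\inf_Y\{F(Y)+E[ZY]\}-\mu^*(Z)\Big\}.$$
By Theorem 2.4, the inner infimum equals $V_{\psi_Z}$, which is finite because it is at most $E[ZX]$. The value $V$ is finite as well, since $V\le\mu(X)$ and $\mu^*$ is finite at any subgradient of $\mu$.

For a maximizer $Z$,
$$J(f)-V=\big\{\rho_g[I_f(X)]+E[Zf(X)]-V_{\psi_Z}\big\}+\big\{\mu(f(X))+\mu^*(Z)-E[Zf(X)]\big\}.$$
Both brackets are non-negative, and they vanish exactly under the two stated conditions.

3) Take a minimizing sequence $f_n$. By Helly's theorem, a subsequence of $I_{f_n}$ converges to $I_f$, for some $f\in\mathcal L$, at $0$ and at all continuity points of $I_f$. Hence $f_n(X)\to f(X)$ almost surely along this subsequence, and
$$P(I_f(X)>t)\le\liminf_nP(I_{f_n}(X)>t).$$
Since $g$ is increasing and left-continuous, Fatou's lemma gives $\rho_g[I_f(X)]\le\liminf_n\rho_g[I_{f_n}(X)]$. The same argument applies to $\rho_h[f_n(X)]$. For $\mu$ as in 2), dominated convergence in $L^p$ gives $\mu(f_n(X))\to\mu(f(X))$. In both cases $J(f)\le V$. ∎

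**Proof of Theorem 2.9** For a chain, write
$$G_j=g(S(b_j)),\qquad A=\bigcup_j(a_j,b_j],\qquad H=h(P(X\in A)),$$
so that $\Gamma=\sum_jG_j+H$. Taking $s=b_j$ and $s=a_j$ in (10), we get
$$K(a_j)\le G_j+H\quad(j\ge1),\qquad K(a_j)\le g(S(a_j))\le G_{j-1}\quad(j\ge2). \tag{16}$$

1) Let $\sigma\in\Sigma$, and let $Z$ be given by Lemma 2.3 2) for $Y=f_\sigma(X)$. By (3), (4) and Tonelli's theorem,
$$J(f_\sigma)=\int_0^\infty\big\{g(S(\sigma(t)))+E[Z\mathbf 1_{\{t<X\le\sigma(t)\}}]\big\}\,dt\le\int_0^\infty k(t,\sigma(t))\,dt. \tag{17}$$
With Lemma 2.2 this gives $V\le W$. It also gives $J(f_\sigma)\le W$ for a selection of minimizers.

For the lower bound, (16) yields
$$2K(a_1)\le2G_1+2H,\qquad 2K(a_2)\le G_1+G_2+H,\qquad 2K(a_j)\le2G_{j-1}\quad(j\ge3).$$
Add those inequalities whose index is at most $n$. Each $G_j$, and also $H$, receives a coefficient of at most $3$. Hence $2\sum_jK(a_j)\le3\Gamma$ for every chain. Lemma 3.2 with $w=\frac23K$ gives $V\ge\frac23W$. Sharpness was shown in Example 2.11.

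2) If (13) holds, Lemma 3.2 with $w=K$ gives $V\ge W$.

Conversely, suppose that some chain has $\Delta=\sum_jK(a_j)-\Gamma>0$. Let $0<\delta<\min_j(b_j-a_j)$ and $D=\bigcup_j(a_j,a_j+\delta)$. Put $\sigma=b_j$ on $(a_j,a_j+\delta)$. Outside $D$, let $\sigma$ be the $\varepsilon$-optimal selection for $k$ from Lemma 2.2.

For the variable $Z$ in (17), the disjointness of the intervals $(a_j,b_j]$ gives
$$\int_DE[Z\mathbf 1_{\{t<X\le\sigma(t)\}}]\,dt\le\delta\,E[Z\mathbf 1_{\{X\in A\}}]\le\delta H.$$
So the equality in (17) yields
$$V\le W+\varepsilon-\int_DK(t)\,dt+\delta\Gamma,$$
and we may let $\varepsilon\to0$.

Since $h$ is subadditive, $K(a_j)\le K(t)+h(S(a_j)-S(t))$ for $t>a_j$. The last term tends to $0$ as $t\downarrow a_j$, because $S$ is right-continuous and $h$ is continuous. Thus $\int_DK(t)\,dt\ge\delta\sum_jK(a_j)-o(\delta)$. For small $\delta$ we conclude that
$$V\le W-\delta\Delta+o(\delta)<W.$$

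3) Assume (14) and take a chain. If $H\ge1$, then $K(a_1)\le1\le H$, and the second inequality in (16) gives (13). If $H<1$, then $h(p)=\lambda p$ on $[0,P(X\in A)]$. Summing the inequalities $K(a_j)\le G_j+\lambda[S(a_j)-S(b_j)]$ again gives (13). So $V=W$ by 2).

Now suppose that (14) fails, and let $p_1$ be the least solution of $h(p)=1$. Then $h$ is not linear on $[0,p_1]$. By continuity, it is not linear on $[0,v]$ for some $v<p_1$. Hence $h(v)<1$ and, by concavity, $h(v)<2h(v/2)$. With $d=\min\{h(v/2),\frac12\}$ we obtain $h(v)<2d$.

Let $X$ be uniform on $(0,1)$. Let $g=d$ on $(0,1-v/2]$ and $g=1$ on $(1-v/2,1]$. Consider the chain
$$a_1=0,\qquad b_1=v/2,\qquad a_2=1-v/2,\qquad b_2=1.$$
Distinguishing the possible values of $g(S(s))$ in (10), we find
$$K(a_1)\ge\min\{1,\ d+h(v/2),\ h(1)\}\ge2d,\qquad K(a_2)\ge\min\{d,\ h(v/2)\}=d.$$
On the other hand, $\Gamma=d+h(v)<3d$. So (13) fails, and $V<W$. ∎

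## 4 Conclusions

The reinsurance problem with increasing retained loss has an explicit solution for every distortion risk measure and every premium of the form (6). This solution yields exact formulas for continuous convex premiums on $L^p$ and for Wang's premium. Under Assumption W, the layer-by-layer value is within the sharp factor $3/2$ of the optimum, and it is exact precisely under (13). When (13) fails, our exact formula (9) still contains a minimization over an increasing function, which becomes finite-dimensional for piecewise linear $h$. Premiums with non-concave distortion functions are not covered.

## References

[1] Zheng Y, Cui W, and Yang J, Optimal reinsurance under distortion risk measures and expected value premium principle for reinsurer, *Journal of Systems Science and Complexity*, 2015, **28**: 122–143.

[2] Cui W, Yang J, and Wu L, Optimal reinsurance minimizing the distortion risk measure under general reinsurance premium principles, *Insurance: Mathematics and Economics*, 2013, **53**: 74–85.

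[3] Assa H, On optimal reinsurance policy with distortion risk measures and premiums, *Insurance: Mathematics and Economics*, 2015, **61**: 70–75.

[4] Cheung K C and Lo A, Characterizations of optimal reinsurance treaties: A cost-benefit approach, *Scandinavian Actuarial Journal*, 2017, (1): 1–28.

[5] Zhang Y and Jiang W, Optimal reinsurance design under convex premium principles and distortion risk measures, *Insurance: Mathematics and Economics*, 2026, **126**: 103202.

[6] Boonen T J, Jiang W, and Zhang Y, Optimal reinsurance design under the moment-based premium principle: A representative reinsurer's perspective, manuscript, 2026.

[7] Chi Y and Tan K S, Optimal reinsurance under VaR and CVaR risk measures: A simplified approach, *Astin Bulletin*, 2011, **41**: 487–509.

[8] Bernard C, He X, Yan J A, and Zhou X Y, Optimal insurance design under rank-dependent expected utility, *Mathematical Finance*, 2015, **25**: 154–186.

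[9] Acciaio B, Albrecher H, and García Flores B, Optimal reinsurance from an optimal transport perspective, arXiv:2312.06811.

[10] Shyamalkumar N D and Wang T, On a class of optimal reinsurance problems, arXiv:2603.00813.

[11] Embrechts P, Liu H, and Wang R, Quantile-based risk sharing, *Operations Research*, 2018, **66**: 936–949.

[12] Weber S, Solvency II, or how to sweep the downside risk under the carpet, *Insurance: Mathematics and Economics*, 2018, **82**: 191–200.

[13] Ghossoub M, Ren Q, and Wang R, Optimal allocations with distortion risk measures and mixed risk attitudes, arXiv:2510.18236.

[14] Ghossoub M, Ren Q, and Wang R, Pareto optimality for distortion risk measures beyond risk aversion, arXiv:2612.25119.

[15] Jordan A I, Mühlemann A, and Ziegel J F, Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals, *Annals of the Institute of Statistical Mathematics*, 2022, **74**: 489–514.

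[16] Topkis D M, Minimizing a submodular function on a lattice, *Operations Research*, 1978, **26**: 305–321.

[17] Rockafellar R T and Uryasev S, Conditional value-at-risk for general loss distributions, *Journal of Banking and Finance*, 2002, **26**: 1443–1471.

[18] Balbás A, Balbás B, and Heras A, Optimal reinsurance with general risk measures, *Insurance: Mathematics and Economics*, 2009, **44**: 374–384.

[19] Brezis H, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[20] Bertsekas D P and Shreve S E, *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press, New York, 1978.

[21] Föllmer H and Schied A, *Stochastic Finance: An Introduction in Discrete Time*, 4th edition, De Gruyter, Berlin, 2016.

## 5 Appendix

**Proof of Lemma 2.2** We use [20, Propositions 7.47 and 7.50]. These state that the infimum of a Borel function over the sections of a Borel set, in a product of Borel spaces, is universally measurable. If this infimum is finite, then for each $\varepsilon>0$ there is a universally measurable selector that is $\varepsilon$-optimal everywhere and exact wherever the infimum is attained. Apply this to $e^tc(t,s)$, and recall that universally measurable maps are Lebesgue measurable. ∎

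**Proof of Lemma 2.3** 1) For $p\in[0,1]$ and $\lambda\in[0,\infty]$ we have $h(p)\le\lambda p+h^*(\lambda)$. By concavity, equality holds at $\lambda=h'(p)$. Put $p=P(Y>u)$ and $\lambda=\psi(u)$, integrate over $u$, and note that
$$\mu_\psi(Y)=\int_0^\infty\psi(u)P(Y>u)\,du.$$
The function $u\mapsto h'(P(Y>u))$ is increasing, so it is admissible and attains the minimum.

2) Write $\mathrm{VaR}_u(Y)=\inf\{y:P(Y>y)\le u\}$. On an atomless extension of the probability space there is a uniform variable $U$ with $Y=\mathrm{VaR}_U(Y)$ almost surely [21, Lemma A.32]. Let $Z=h'(U)$.

Up to null sets, $\{Y>y\}=\{U<P(Y>y)\}$. Since $h$ is continuous and concave, it is the integral of $h'$. Thus $E[Z\mathbf 1_{\{Y>y\}}]=h(P(Y>y))$, and integration over $y$ gives $E[ZY]=\rho_h[Y]$. Finally, $h'$ is decreasing, so
$$E[Z\mathbf 1_A]\le\int_0^{P(A)}h'(u)\,du=h(P(A))$$
for every event $A$. ∎
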